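# Sequential Cursedness and the Normal Form

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sequential cursed equilibrium distinguishes between game trees that have the same reduced normal form. We determine how far its predictions can move. Take a finite Bayesian game with at least two players in which no type has two dominant actions, and any degree of cursedness $\chi>0$. A strategy profile can be made, to any accuracy, the only equilibrium outcome of a strategically equivalent protocol for choosing actions if and only if it plays dominant actions wherever they exist. If the profile is fully mixed elsewhere, then the number of rounds needed to make it an equilibrium outcome is $(1-\chi)/\chi$ times its normalized regret, up to an additive error of four.

## 1 Introduction

Redrawing a game tree does little to rational players. Two trees with the same reduced normal form have the same Nash equilibrium outcomes. A refinement such as sequential equilibrium may select differently in the two trees (Kohlberg and Mertens, 1986), but it selects from the same set.

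**Sequential cursed equilibrium (SCE)**, due to Cohen and Li (2022), gives up this invariance on purpose. It extends the cursed equilibrium of Eyster and Rabin (2005) to extensive games. At each information set, a player knows the conditional frequencies of nature's moves and of each opponent's moves, and treats them as independent. This explains why lab subjects behave differently in simultaneous and sequential versions of one game. The partial version, **$\chi$-SCE**, puts weight $\chi$ on the cursed calculation and weight $1-\chi$ on the Bayesian one.

Once the tree matters, what does the normal form still tell us? One might expect slightly cursed players to stay near equilibrium in every tree. One might also expect even fully cursed players to avoid strictly dominated actions, since they maximize expected utility at every move. Both expectations are wrong.

An example shows why. Player 1 can accept or decline a bet that pays $1$ in a good state and $-1$ in a bad state. The good state has probability $\frac13$ and nobody observes the state, so she should decline. Now add two irrelevant moves. Nature draws a hidden digit, and a bystander privately names a digit, both uniformly. In the good state, player 1 is shown nature's digit. In the bad state, she is shown the sum of the two digits modulo 10.

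Whatever the bystander does, the digit shown is uniform and independent of the state. But a cursed player, having seen it, treats the two hidden digits as independent. In the bad state, it would then take a one-in-ten coincidence to produce what she saw. Her belief in the good state is

$$\frac{\frac13}{\frac13+\frac23\cdot\frac1{10}}=\frac56,$$

and she accepts whenever $\chi>\frac13$.

To reach smaller $\chi$, ask her the same question $L$ times and carry out one answer at random. Before each question, show her noise that nearly convinces her that the state is good and that this answer is the one that counts. The true cost of accepting once is now $\frac{1}{3L}$, while the cursed benefit is close to $1$. For large $L$ she accepts every time.

We study **frames** for a finite Bayesian game with at least two players. A frame is a multi-round protocol in which each player's action is determined by chance and her own replies, and which gives nobody a new strategic option. Assuming that $\chi>0$ and that no type has two dominant actions, we obtain two main results.

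First, dominance is the only restriction that survives a change of frame. A strictly dominant action is played in every $\chi$-SCE of every frame. Conversely, take any strategy profile that plays dominant actions wherever they exist. There is a frame with $\lfloor 1/\chi\rfloor+3$ rounds in which *every* $\chi$-SCE is as close as we like to that profile, even if the profile uses strictly dominated actions. Dominance here is judged state by state. If we hold fixed only the reduced normal form, then no restriction survives at all.

Second, length substitutes for cursedness at a definite rate. Measure each type's regret as a fraction of the most that her action can affect her payoff, and let $\chi<1$. Every $\chi$-SCE outcome of an $L$-round frame has regret at most $L\chi/(1-\chi)$. For $L\ge4$, every profile with regret at most $(L-3)\chi/(1-\chi)$ is such an outcome, provided that it plays dominant actions where they exist and is fully mixed elsewhere.

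We also locate the cause. The digit in the example combines a move of nature with a move of another player. In frames that report these separately, a best response that wins by a margin of order $\chi$ is always played, however long the frame.

The closest earlier observations are due to Cohen and Li. They show that relabeling actions can change the SCE of a trading game. They also give an example in which two independent moves become correlated conditional on a third player's information, so that SCE and sequential equilibrium differ. Our noise builds on that example. Fong, Lin, and Palfrey (2023) also examine relabeling and complete-information games, in comparing SCE with their own concept (Fong, Lin, and Palfrey, 2025). These examples show that predictions can change, but do not characterize the range of predictions.

Other work studies how to exploit misspecified beliefs. Jehiel (2011) lets an auctioneer choose the feedback that bidders receive about past play. Levy, Moreno de Barreda, and Razin (2022) show that a sender can give almost any posterior to a receiver who neglects correlation, and Giordano (2026) obtains a related result when probabilities are partially specified. In our problem the bias may be arbitrarily slight, the reduced normal form may not change, and strategic players must be induced to supply the randomness that others misread. We borrow the division of a decision into many low-probability pieces from Abreu and Matsushima (1992). Our noise is a one-time pad (Shannon, 1949).

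Section 2 states the definitions and results. Section 3 constructs the frame, and Section 4 considers limitations. The longer proofs are in Appendix A.

## 2 Definitions and general results

### 2.1 Games and frames

A **game** $G$ has a finite set $N$ of at least two players and a finite state space $\Omega$ with a full-support prior $p$. Player $n$ observes her **type** $T_n$, a cell of a partition of $\Omega$. She has a finite set $A_n$ of at least two actions, and payoff $u_n(a,\omega)$. A strategy $x_n$ assigns a lottery over $A_n$ to each type. We write $U(\alpha,x_{-n}\mid T_n)$ for the expected payoff of type $T_n$ from lottery $\alpha$ against $x_{-n}$. Two profiles are **within $\varepsilon$** if, for every type, their lotteries are within $\varepsilon$ in total variation.

A **contingency** for $T_n$ is a pair $\gamma=(a_{-n},\omega)\in A_{-n}\times T_n$. An action is **dominant** for $T_n$ if it is optimal in every contingency, and **strictly dominant** if it is uniquely optimal in every contingency. The game is **regular** if no type has two dominant actions. A profile **respects dominance** if every type that has a dominant action plays one for sure.

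The **stake** of a type is the most that her action can matter:

$$D(T_n)=\max_{\gamma\in A_{-n}\times T_n}\Big[\max_{a_n}u_n(a_n,\gamma)-\min_{a_n}u_n(a_n,\gamma)\Big].$$

Stakes are positive in a regular game. The **regret** $R(x)\in[0,1]$ of a profile $x$ is the least $R\geq 0$ such that, for every type of every player,

$$\max_{a_n}U(a_n,x_{-n}\mid T_n)-U(x_n(T_n),x_{-n}\mid T_n)\le R\,D(T_n).$$

Thus $R(x)\le\varepsilon$ says that $x$ is an interim $\varepsilon$-equilibrium, with payoffs measured in stakes.

A **protocol of length $L$** is a finite extensive game of the following form. Nature moves once, drawing $\xi$ with full support from a finite set. The draw determines a state with distribution $p$. In each round $t=1,\dots,L$, each player privately sees a message that is a function of $\xi$ and all earlier replies. Her first message includes her type. The players then simultaneously choose replies $r_n^t$, from finite sets that depend only on $n$ and $t$. Players remember their messages and replies. At the end, player $n$'s action $a_n$ is a function of $\xi$ and her own replies $r_n=(r_n^1,\dots,r_n^L)$, and she receives $u_n(a,\omega)$.

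**Definition 2.1.** A protocol is a **frame** for $G$ if there are maps $\phi_n$, from pure strategies of the protocol to strategies of $G$, such that:

1. Under each pure profile $\sigma$, conditional on each state, the actions are independent, and $a_n$ has distribution $\phi_n(\sigma_n)(T_n)$.
2. Every pure strategy of player $n$ in $G$ is in the range of $\phi_n$.

We extend $\phi_n$ linearly to mixed strategies, and by Kuhn's theorem to behavior strategies. Clause 1 continues to hold. The **outcome** of $\sigma$ is $\phi(\sigma)$. A frame adds to $G$ only strategies that duplicate mixtures of the original ones, so it has the same reduced normal form.

### 2.2 Sequential cursed equilibrium in a protocol

We recall the definition of Cohen and Li (2022, Sections 2.1 and 2.3). Their **coarse sets** are the cells of the coarsest partition of decision nodes that could serve as information sets under perfect recall. In a protocol, two nodes of a player share a coarse set exactly when that player's own past replies agree.

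Let $\sigma$ be a fully mixed profile, and let $I$ be an information set of player $n$. In the **cursed conjecture** at $I$, nature and the opponents move at each coarse set $F$ according to their frequencies under $\sigma$, conditional on play reaching both $I$ and $F$. A **plan** $\pi$ is a continuation behavior strategy for $n$ from $I$. Let $C_I(\pi)$ be its expected payoff, conditional on reaching $I$, when nature and the opponents follow the conjecture. Let $B_I(\pi)$ be the corresponding payoff when they follow their true strategies.

For general $\sigma$, define $C_I$ and $B_I$ as limits along a sequence of fully mixed profiles that converges to $\sigma$, and along which all conjectures and conditional beliefs converge. The profile $\sigma$ is a **$\chi$-SCE** if, for some such sequence, every information set $I$ has a plan $\pi^I$ that begins with $\sigma_n(I)$ and maximizes

$$\chi\,C_I(\pi)+(1-\chi)\,B_I(\pi). \tag{1}$$

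We use one result from their Section 2.3: a $\chi$-SCE exists in each finite game of perfect recall, for each $\chi\in[0,1]$.

Let $\mu$ be the distribution of play under $\sigma$, and call $I$ **on path** if $\mu(I)>0$. A pair $(\xi,r_{-n})$ is **consistent** with $I$ if, together with $n$'s replies before $I$, it produces the messages that she has seen at $I$.

**Lemma 2.2.** *Let $I$ be on path. Draw $\xi$ from $\mu(\xi\mid I)$, and independently draw each opponent's entire reply sequence $\tilde r_m$ from $\mu(r_m\mid I)$. Let $Q_I$ be the distribution of $(\xi,\tilde r_{-n})$ conditional on consistency with $I$. Then $C_I(\pi)$ is the expected payoff of $\pi$ under $Q_I$. In particular, $|C_I(\pi)-C_I(\pi')|\le D(T_n)$ for all plans $\pi,\pi'$, where $T_n$ is the type at $I$.*

*Proof.* Suppose that $\sigma$ is fully mixed. The conjecture has $m$ reply according to $\mu(r_m^t\mid r_m^1,\dots,r_m^{t-1},I)$, whatever his messages. By the chain rule, his reply sequence has distribution $\mu(r_m\mid I)$, independently of nature and the other opponents. Conditioning on $I$ gives $Q_I$.

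At any profile for which $I$ is on path, consistency has positive probability, because every pair in the support of $\mu(\cdot\mid I)$ is consistent. So the formula passes to the limit. Finally, $(\xi,\tilde r_{-n})$ determines the contingency regardless of the plan, which gives the bound. ∎

### 2.3 What survives a change of frame

We begin with the restriction that frames cannot remove.

**Theorem 2.3.** *Fix a game, a frame for it, and $\chi\in[0,1]$.*

1. *In every $\chi$-SCE, each type with a strictly dominant action plays it for sure.*
2. *If the game is regular, then some $\chi$-SCE has an outcome that respects dominance.*

Our main result is that there is no other restriction.

**Theorem 2.4.** *Fix a regular game, a strategy profile $x$, and $\chi\in(0,1]$. The following are equivalent:*

1. *The profile $x$ respects dominance.*
2. *For every $\varepsilon>0$, there is a frame in which every $\chi$-SCE has outcome within $\varepsilon$ of $x$.*
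3. *For every $\varepsilon>0$, there is such a frame of length $\lfloor1/\chi\rfloor+3$.*

The length depends on neither the game nor the accuracy. For fully cursed players, four rounds suffice.

The proof adds two ideas to the example in the introduction. The first handles dominated actions, which no belief about opponents can justify. Each question offers a lottery close to the target, alongside the pure actions. The noise persuades the player that, this time, the lottery will land on her best action.

The second idea removes unwanted equilibria. Noise misleads a player only if her opponents' replies are random, and they need not choose to randomize. We therefore make each player repeat a random key in order to keep control of her action. If her first reply is constant, she almost surely loses control and is assigned the target lottery. If it is random, we use it to mislead her opponents. They then strictly prefer to repeat a second key, and their replies supply the randomness that misleads her.

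Frames hold fixed the payoffs in each state. The reduced normal form records only expected payoffs, and by itself it does not protect even dominant actions.

**Corollary 2.5.** *Fix any game $G$, profile $x$, $\chi\in(0,1]$, and $\varepsilon>0$. There is a finite extensive game with the same reduced normal form as $G$ in which every $\chi$-SCE has outcome within $\varepsilon$ of $x$.*

*Proof.* Add to the state an independent, unobserved, uniformly drawn action profile $b$. Add $Z\,(\mathbf 1\{a_n=b_n\}-1/|A_n|)$ to player $n$'s payoff, where $Z$ exceeds every stake. The added term has mean zero, so the normal form is unchanged. In each contingency the unique best action is now $b_n$, so no type has a dominant action. Apply Theorem 2.4 to the new game. ∎

For instance, for every $\chi>0$, some tree has the reduced normal form of the prisoner's dilemma, and yet both players cooperate with probability above $.99$ in every $\chi$-SCE.

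### 2.4 The number of rounds

Slightly cursed players can be moved far from equilibrium only by long frames. The next theorem says how long.

**Theorem 2.6.** *Fix a game and $\chi\in(0,1]$.*

1. *If $x$ is the outcome of a $\chi$-SCE of a frame of length $L$, then*
$$(1-\chi)\,R(x)\le\chi L.$$
2. *Suppose that the game is regular, and that $x$ respects dominance and is fully mixed at every type without a dominant action. If $L\ge4$ and*
$$(1-\chi)\,R(x)\le\chi\,(L-3),$$
*then $x$ is exactly the outcome of a $\chi$-SCE of some frame of length $L$.*

For profiles as in Clause 2, the shortest frame that supports $x$ therefore has length between $\frac{1-\chi}{\chi}R(x)$ and $\frac{1-\chi}{\chi}R(x)+4$. An analyst who observes regret $R$ in an $L$-round frame can infer that $\chi\ge R/(R+L)$. Without a bound on $L$, such behavior is compatible with every $\chi>0$.

**Example 2.7.** In the trading game of Eyster and Rabin (2005), there are three equally likely states, and trade occurs if both players accept. Trade gives player 1 payoffs $3,1,-3$ in states $\omega_1,\omega_2,\omega_3$, and gives player 2 the negatives. No trade pays zero. Player 1 learns whether the state is $\omega_3$, and player 2 learns whether it is $\omega_1$.

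Every type has a dominant action except player 2's type $\{\omega_2,\omega_3\}$, whose stake is $3$. Suppose that the other types play their dominant actions, and that she accepts with probability $.9$. She loses $.45$, so $R(x)=.15$. For $\chi=.01$, no frame with 14 or fewer rounds supports this behavior, and some frame with 18 rounds does.

### 2.5 Rectangular information

A protocol is **rectangular** if, for every information set, the consistent pairs $(\xi,r_{-n})$ form a product $X\times Y$. This holds whenever each message consists of a signal about nature's draw and a separate signal about earlier replies. It allows the meaning of a reply to depend on private information, and so allows relabeling.

**Proposition 2.8.** *Let $x$ be the outcome of a $\chi$-SCE of a rectangular frame of any length. Suppose that, for all $a\ne a^*$,*

$$(1-\chi)\big[U(a^*,x_{-n}\mid T_n)-U(a,x_{-n}\mid T_n)\big]>\chi\,D(T_n).$$

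*Then type $T_n$ plays $a^*$ for sure.*

Thus Theorem 2.4 fails for rectangular frames, and relabeling alone cannot deliver it.

## 3 A frame that steers cursed players

We use one construction for Theorems 2.4 and 2.6. Its parameters are a fully mixed profile $y$ of $G$, a length $L\ge4$, integers $J,K\ge2$, positive weights $w_3,\dots,w_L$ that sum to one, and a small $\delta>0$. Nature's draw consists of the state and the keys, dice, and pads described below. These are mutually independent, and the keys and pads are uniform.

### 3.1 Replies

In round 1, player $n$ sees her type and a **key** in $\mathbb Z_J$, and replies with an element of $\mathbb Z_J$. In round 2, she sees a key in $\mathbb Z_K^{L-1}$, with coordinates numbered $3,\dots,L+1$, and replies with a vector in the same set. She **passes** either round if her reply equals its key. In each round $t\ge3$, she replies with some $s_t\in A_n\cup\{*\}$.

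Her **record** $s$ is $\bot_2$ if she fails round 2, and $\bot_1$ if she fails only round 1. If she passes both, it is the list $(s_3,\dots,s_L)$. Each record defines a lottery:

$$\ell(\bot_1)=\ell(\bot_2)=y_n(T_n),\qquad \ell(s_3,\dots,s_L)=\sum_{t=3}^Lw_t\,s_t .$$

In the sum, an action stands for its point mass and $*$ stands for $y_n(T_n)$.

### 3.2 Dice

A hidden **die** $d_n$ carries out the lottery. Its first component is a **tag** $\tau_n$, which equals each element of $\{2,\dots,L\}\times(A_{-n}\times\Omega)$ with probability $\delta$, and is otherwise blank. For each $\gamma$, fix a best action $\overline a(\gamma)$ and a worst action $\underline a(\gamma)$ for player $n$. When the tag is not blank, her action is given by Table 1. In cases not listed, it is some fixed action in the support of $\ell(s)$.

*Table 1: The action when the tag is not blank.*

| Tag | Record | Action |
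|---|---|---|
| $(2,\gamma)$ | $\bot_1$ or $(*,\dots,*)$ | $\overline a(\gamma)$ |
| $(2,\gamma)$ | $\bot_2$ | $\underline a(\gamma)$ |
| $(t,\gamma)$, $t\ge3$ | list with $s_t=*$ | $\overline a(\gamma)$ |
| $(t,\gamma)$, $t\ge4$ | list with $s_t\ne*$ and $s_3=*$ | $\underline a(\gamma)$ |
| $(t,\gamma)$, $t\ge3$ | list with $s_t\ne*$ and $s_3\ne*$ | $s_t$ |

The die also holds one independent draw for each type and record, which gives the action when the tag is blank. We choose its distribution so that the action, denoted $g_n(T_n,s,d_n)$, has overall distribution $\ell(s)$. This is possible because every tagged action lies in the support of $\ell(s)$. It suffices to take $\delta$ so small that the probability of a nonblank tag is below every positive probability in every $\ell(s)$.

### 3.3 Noise

Let $\gamma_n=\big((g_m(T_m,\bot_2,d_m))_{m\ne n},\,\omega\big)$ be the contingency that $n$ would face if all her opponents failed round 2. For each of her types, fix a contingency $\gamma^*$ that attains the stake. Define the disjoint events

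$$E_n^3=\{\tau_n=(3,\gamma_n)\},\qquad E_n^t=\{\tau_n=(t,\gamma_n)\text{ and }\gamma_n=\gamma^*\}\quad\text{for }t=2,4,\dots,L.$$

They depend only on the state and the dice.

For $t\ge2$, let $v_n^t$ list her opponents' round-1 replies and coordinates $3,\dots,t$ of their round-2 replies. Thus $v_n^2$ contains only round-1 replies, and coordinate $L+1$ is never listed. Regard $v_n^t$ as an element of a product of cyclic groups, and let the **pad** $c_n^t$ be uniform on that group. Before replying in round $t\ge2$, player $n$ sees the **noise**

$$z_n^t=\begin{cases}c_n^t&\text{on }E_n^t,\\ c_n^t+v_n^t&\text{otherwise.}\end{cases}$$

**Lemma 3.1.** *Under every strategy profile, the state, dice, keys, and noise messages are mutually independent, and the noise messages are uniform. The protocol is a frame.*

*Proof.* Fix a pure profile, the state, the dice, and the keys. Each noise message is its pad plus a function of pads from earlier rounds. So the map from pads to noise is a bijection, and the noise is uniform whatever we fixed. This proves the first claim, also for mixed profiles.

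A player's record is a function of her own pure strategy, type, keys, and noise. Hence the actions are independent given the state, and Clause 1 of Definition 2.1 holds with $\phi_n(\sigma_n)(T_n)$ equal to the expectation of $\ell(s)$. For Clause 2, each type can pass both rounds and then always reply with the desired action. ∎

## 4 Discussion

Our frames are artificial. Their message spaces are large, and they are tailored to the payoffs and may depend on the state. The results do not challenge applications of SCE in which an experiment or institution fixes the tree. They show that details of the tree which a Bayesian would discard can determine the prediction, even when $\chi$ is small.

The construction uses a specific feature of the definition. An information set enters the cursed calculation twice: once in the frequencies that form the conjecture, and again when the conjecture is conditioned on reaching it. The second step turns the digit in our example into a suspicious coincidence. We make no claim about theories that change this step, or about whether people make this mistake.

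Frames are a narrower class than all trees with a given reduced normal form. For example, the usual tree of a Dutch auction does not record the losers' bids, so it is not literally a frame for the first-price auction. This narrowness strengthens our possibility results, but limits the scope of Theorem 2.3, Clause 1 of Theorem 2.6, and Proposition 2.8.

Finally, we have not closed the gap of three rounds in Theorem 2.6, nor characterized all outcomes of rectangular frames.

## A Omitted proofs

When a type $T_n$ is fixed, we write $D$ for its stake and drop $T_n$ from $U$.

### A.1 Proof of Theorem 2.3

Fix a $\chi$-SCE $\sigma$ with outcome $x$ and plans $\pi^I$. Let $a^*$ be strictly dominant for $T_n$, and let $\sigma^{(0)}$ be a pure strategy with $\phi_n(\sigma^{(0)})(T_n)=a^*$. Any strategy with this image yields $a^*$ for sure, for every draw of type $T_n$ and every $r_{-n}$. This follows from Clause 1 of Definition 2.1, applied to opponents who send fixed replies.

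*Suppose that $\chi<1$.* For $t\ge1$, let $\sigma^{(t)}$ follow $\sigma_n$ before round $t$, and follow $\pi^I$ from each round-$t$ information set $I$. Then $\sigma^{(t)}$ agrees with $\sigma_n$ through round $t$, and $\sigma^{(L)}=\sigma_n$. We show by induction that $\phi_n(\sigma^{(t)})(T_n)=a^*$.

Assume this for $t-1$, and let $I$ be an on-path round-$t$ information set of $T_n$. The strategy $\sigma^{(t-1)}$ gives positive probability to her replies before $I$. So its continuation yields $a^*$ for every pair consistent with $I$, and maximizes $C_I$ by Lemma 2.2. Since $\pi^I$ maximizes (1), we have $B_I(\pi^I)\ge B_I(\sigma^{(t-1)})$. Averaging over $I$ gives

$$U\big(\phi_n(\sigma^{(t)})(T_n),x_{-n}\big)\ge U(a^*,x_{-n}),$$

and strict dominance completes the induction.

*Suppose that $\chi=1$.* We claim that at every on-path information set $I$ of $T_n$, the plan $\pi^I$ yields $a^*$ with $Q_I$-probability one. By strict dominance, it is enough that some plan does so. In round 1, $\sigma^{(0)}$ does.

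Assume the claim at $I$, and let $I'$ be an on-path successor in the next round. By Lemma 2.2, the support of $Q_{I'}$ lies in that of $Q_I$. The reply leading to $I'$ has positive probability under $\pi^I$, and after that reply every pair in the support of $Q_{I'}$ leads to $I'$. So the continuation of $\pi^I$ yields $a^*$ with $Q_{I'}$-probability one, which proves the claim.

In the last round, $\pi^I$ is her actual behavior, and the support of $Q_I$ contains every pair that has positive probability under $\mu(\cdot\mid I)$. Hence she plays $a^*$. This proves Clause 1.

For Clause 2, add $1/j$ to each type's payoff from her dominant action, if she has one. By regularity, that action becomes strictly dominant. The protocol is still a frame and has a $\chi$-SCE, which plays these actions by Clause 1. Let $j\to\infty$ along a subsequence on which the profiles, conjectures, conditional beliefs, and plans converge. The set of profiles, conjectures, and beliefs that arise as limits from fully mixed profiles is closed, and optimality in (1) is preserved in the limit. So the limit is a $\chi$-SCE for the original payoffs. Its outcome respects dominance because $\phi$ is continuous. ∎

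### A.2 Equilibria of the frame in Section 3

Fix a regular game, $\chi\in(0,1]$, and the parameters $y$, $L$, and $J$. We first choose the other parameters, and then analyze the frame in five steps.

Let $q=|N|-1$. Let $\underline p$ and $\underline y$ be the smallest probabilities in $p$ and $y$. Choose $\kappa\in(0,1]$ such that, for each type without a dominant action, every action falls short of the best by at least $\kappa D$ in some contingency. Set

$$\beta=\underline p\,\big(\underline p\,\underline y/J\big)^q,\qquad w_3=\frac{\chi\beta\kappa}{4},\qquad w_t=\frac{1-w_3}{L-3}\quad\text{for }t\ge4 .$$

Next choose $\delta$ as in Section 3.2. Last, choose $K$ so large that

$$\eta\equiv\frac1{\delta\beta K}+\frac qK<\frac{w_3}{2}.$$

In particular, $\eta<\frac18$. None of these choices depends on the strategy profile.

#### Step I: Perceived payoffs

Fix a profile $\sigma$ with outcome $x$, and a type $T_n$. Drop the subscript $n$ from $E$, $v$, and $z$, and let $v^1$ be the empty list.

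Let $\Pr$ refer to the following experiment. Draw a true play from $\mu(\cdot\mid T_n)$. Independently, for each opponent $m$, draw a copy $\tilde r_m$ from $\mu(r_m\mid T_n)$. Compute $\tilde v^t$ from the copies. Let $\tilde a_m$ be the action that $\tilde r_m$ produces with the true state, keys, and die. Let $M_1$ be the sure event, and for $t\ge2$ define

$$H_t=E^t\cap\{\tilde v^{t-1}=v^{t-1}\},\qquad M_t=H_t\cup\{\tilde v^t=v^t\}.$$

We have $\Pr(M_t)>0$, since the copies can equal the true replies. For each record $s$, define

$$C_t(s)=\mathrm E\big[u_n(g_n(T_n,s,d_n),\tilde a_{-n},\omega)\mid M_t\big],$$

$$W_t(s)=\chi\,C_t(s)+(1-\chi)\,U(\ell(s),x_{-n}).$$

**Lemma A.1.** *The profile $\sigma$ is a $\chi$-SCE if and only if, for every type, every round $t$, and every information set of that type and round, each reply used leaves attainable some record that maximizes $W_t$ among those currently attainable.*

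*Proof.* First let $\sigma$ be fully mixed, and let $I$ be a round-$t$ information set of $T_n$. To draw $\xi$ as in Lemma 2.2, draw a whole play from $\mu(\cdot\mid I)$. By Lemma 3.1, the state, the dice, and the opponents' keys and replies have the same joint distribution given $I$ as given $T_n$.

For $2\le j\le t$, her pad equals $z^j$ on $E^j$, and equals $z^j-v^j$ otherwise. So the copies are consistent with $I$ exactly when, for each such $j$, either $E^j$ occurs or $\tilde v^j=v^j$. The events $E^j$ are disjoint, and each list $v^j$ extends the previous one. This condition is therefore the event $M_t$.

Her keys and pads for later rounds are uniform and independent of $I$, of $v^t$, and of the rest of nature's draw. Thus, under $Q_I$, her future messages are uniform and independent of each other and of the state, the dice, and the opponents' records. By Lemma 3.1, the same holds in the Bayesian calculation, whatever her plan. A plan therefore induces the same distribution over her records in both calculations, and its value (1) is the expectation of $W_t$ under that distribution.

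Since $W_t$ is continuous in $\sigma$, the same formula holds for general $\sigma$, on and off path, along any approximating sequence. A sequence along which the conjectures and beliefs converge exists by compactness. Finally, she sees each key before replying, so she can secure any record compatible with her past replies. The lemma follows. ∎

We record two independence facts. First, by Lemma 3.1, the dice are independent of each other and of the state, keys, true replies, and copies.

Second, call $T_n$ **exposed** if, conditional on $T_n$, every opponent passes round 2 for sure. Let $\Phi$ be the event that every opponent's copy differs from his round-2 key in coordinate $L+1$. On $\Phi$ every copy fails round 2, so $(\tilde a_{-n},\omega)=\gamma_n$. If $t\le2$ or $T_n$ is exposed, then these last key coordinates are independent of the state, the dice, $v^t$, and the copies. In either case,

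$$\Phi\text{ is independent of }\big(\omega,(d_m)_{m\in N},v^t,\tilde r_{-n}\big),\qquad \Pr(\Phi)\ge1-q/K>\tfrac12. \tag{2}$$

#### Step II: Round 2

**Lemma A.2.** *Passing round 2 is always optimal. If some opponent's round-1 reply is not constant conditional on $T_n$, then failing round 2 is not optimal for $T_n$.*

*Proof.* In round 2, one of the records $\bot_1$ and $(*,\dots,*)$ is attainable by passing. Call it $s'$. It has the same lottery as $\bot_2$, so we need only compare $C_2(s')$ with $C_2(\bot_2)$.

Let $\Lambda=\{\tilde v^2=v^2\}$, so that $M_2$ is the disjoint union of $\Lambda$ and $E^2\setminus\Lambda$. On $\Lambda$ the two records have equal expected payoffs, since $d_n$ is independent of $(\Lambda,\tilde a_{-n},\omega)$. On $E^2\setminus\Lambda$, they yield $\overline a(\gamma^*)$ and $\underline a(\gamma^*)$ respectively. There, the gain from $s'$ is $D$ on $\Phi$ and at least $-D$ otherwise.

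By (2), $C_2(s')\ge C_2(\bot_2)$, with strict inequality if $\Pr(E^2\setminus\Lambda)>0$. That probability is positive when $\tilde v^2$ is not constant, because $\Pr(E^2)>0$ and $\tilde v^2$ is independent of the true play. ∎

#### Step III: Types without a dominant action

**Lemma A.3.** *Suppose that $T_n$ is exposed and has no dominant action, and that*

$$(1-\chi)\Big[\max_aU(a,x_{-n})-U(y_n(T_n),x_{-n})\Big]\le\chi\,(L-3)\,D. \tag{3}$$

*If she has passed rounds 1 and 2 and has replied $*$ ever since, then $*$ is her only optimal reply in round $t\ge3$.*

*Proof.* Call a contingency *eligible* if $t=3$ or it equals $\gamma^*$. For $\omega\in T_n$, we have $\mu(r_m^1=b\mid T_n)\ge\underline p\,\mu(r_m^1=b\mid\omega)$ for every $b$. The opponents' round-1 replies are independent given the state, so

$$\Pr(\Lambda\mid\omega)\ge\prod_{m\ne n}\Big(\underline p\sum_{b\in\mathbb Z_J}\mu(r_m^1=b\mid\omega)^2\Big)\ge(\underline p/J)^q .$$

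Each contingency equals $\gamma_n$ with probability at least $\underline p\,\underline y^{\,q}$. Since $T_n$ is exposed, the true round-2 replies equal the keys, so each of their coordinates independently matches its copy with probability $1/K$. Hence, for every eligible $\gamma$,

$$\Pr(H_t\cap\{\gamma_n=\gamma\})\ge\delta\beta K^{-q(t-3)},$$

while

$$\Pr(H_t)\le\delta K^{-q(t-3)},\qquad\Pr(M_t\setminus H_t)\le K^{-q(t-2)}.$$

Together with (2), these bounds give

$$\Pr(H_t\cap\Phi\mid M_t)\ge1-\eta,\qquad\Pr(\gamma_n=\gamma\mid H_t\cap\Phi)\ge\beta. \tag{4}$$

On $H_t\cap\Phi$, the contingency she faces is $\gamma_n$ and her tag is $(t,\gamma_n)$.

Take any attainable list $s$ with $s_t=a\in A_n$, and let $s'$ be the same list with $s_t$ replaced by $*$. It suffices to show that $W_t(s')>W_t(s)$.

Suppose that $t=3$. On $H_3\cap\Phi$, the record $s'$ yields $\overline a(\gamma_n)$ and $s$ yields $a$. The gain is nonnegative, and is at least $\kappa D$ in some contingency. Elsewhere it is at least $-D$. The Bayesian cost of the change is at most $w_3D$. By (4),

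$$W_3(s')-W_3(s)\ge\big[\chi(1-\eta)\beta\kappa-\eta-w_3\big]D=\big[4(1-\eta)w_3-\eta-w_3\big]D>0.$$

Suppose that $t\ge4$, so that $s_3=*$. On $H_t\cap\Phi$, she faces $\gamma^*$, and the two records yield $\overline a(\gamma^*)$ and $\underline a(\gamma^*)$. The gain there is $D$. The Bayesian cost is $w_t\,[U(a,x_{-n})-U(y_n(T_n),x_{-n})]$. By (3) and (4),

$$W_t(s')-W_t(s)\ge\chi(1-2\eta)D-\chi(1-w_3)D>0.\qquad∎$$

#### Step IV: Types with a dominant action

**Lemma A.4.** *Let $a^*$ be dominant for $T_n$. If $t\le2$ or $T_n$ is exposed, then $s^*=(a^*,\dots,a^*)$ is the unique maximizer of $W_t$.*

*Proof.* The record $s^*$ always yields $a^*$, so it maximizes both terms of $W_t$. Any other record $s$ yields some $a\ne a^*$ with positive probability. By regularity, $a$ is strictly worse than $a^*$ in some contingency $\gamma$.

Conditional on any state in $T_n$, the event $\{\tilde v^t=v^t\}\cap\Phi$ has positive probability by (2), and it is independent of the dice. So with positive probability this event occurs, $\gamma_n=\gamma$, and $g_n(T_n,s,d_n)=a$. Since the event lies in $M_t$, we have $C_t(s)<C_t(s^*)$. ∎

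#### Step V: Equilibrium

Let $y^\circ$ be the profile that plays the dominant action where there is one, and agrees with $y$ elsewhere.

**Lemma A.5.**

1. *If (3) holds at $x=y^\circ$ for every type without a dominant action, then $y^\circ$ is the outcome of a $\chi$-SCE.*
2. *If $1-\chi\le\chi(L-3)$, then every $\chi$-SCE has outcome within $1/J$ of $y^\circ$.*

*Proof.* For Clause 1, let every type pass both rounds. Thereafter, let her reply with her dominant action if she has one, and with $*$ otherwise. The outcome is $y^\circ$, and every type is exposed.

All message sequences have positive probability, so the remaining information sets follow a player's own deviation. There, choose any reply that satisfies Lemma A.1. This is not circular, because $W_t$ depends only on the opponents' on-path behavior.

Lemmas A.2, A.3, and A.4 cover every on-path reply, except in round 1 for types without a dominant action. In round 1, $M_1$ is the sure event, so $W_1(s)$ depends only on $\ell(s)$. Both failed records then tie with $(*,\dots,*)$, and passing is optimal.

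For Clause 2, note that (3) holds for every $x$, since its bracket is at most $D$. Fix a $\chi$-SCE and a type $T_n$. If her round-1 reply is not constant, then it is also not constant conditional on any opponent type that intersects $T_n$. By Lemma A.2, all those types pass round 2, so $T_n$ is exposed. There are now three cases.

- She has a dominant action. By Lemma A.4 she passes round 1, so her reply is uniform and she is exposed. Lemma A.4 then applies in every round, and she plays her dominant action.
- She has no dominant action and her round-1 reply is not constant. She is exposed, so by Lemma A.3 her record is $\bot_1$, $\bot_2$, or $(*,\dots,*)$. Each has lottery $y_n(T_n)$.
- She has no dominant action and her round-1 reply is constant. She fails round 1 with probability $1-1/J$, so her outcome is within $1/J$ of $y_n(T_n)$. ∎

### A.3 Proof of Theorem 2.4

Clause 3 implies Clause 2. Assume Clause 2. By Clause 2 of Theorem 2.3, $x$ is arbitrarily close to profiles that respect dominance, so it respects dominance.

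Assume Clause 1. Choose a fully mixed $y$ within $\varepsilon/2$ of $x$, an integer $J\ge\max\{2,2/\varepsilon\}$, and $L=\lfloor1/\chi\rfloor+3$. Then $L\ge4$ and $1-\chi\le\chi(L-3)$. Since $x$ respects dominance, $y^\circ$ is also within $\varepsilon/2$ of $x$. Clause 3 follows from Lemma A.5. ∎

### A.4 Proof of Theorem 2.6

For Clause 1, fix a $\chi$-SCE and a type $T_n$, and let $B_I^*=\max_\pi B_I(\pi)$. At every on-path information set of this type, Lemma 2.2 and the optimality of $\pi^I$ give

$$(1-\chi)\big[B_I^*-B_I(\pi^I)\big]\le\chi D .$$

Let $I_1,\dots,I_L$ be the information sets that she visits. Put $b_t=\mathrm E[B^*_{I_t}\mid T_n]$ for $t\le L$, and $b_{L+1}=U(x_n(T_n),x_{-n})$.

The plan $\pi^{I_t}$ begins with her actual behavior, and its continuation from $I_{t+1}$ has Bayesian value at most $B^*_{I_{t+1}}$. In the last round it is just her actual behavior. So $\mathrm E[B_{I_t}(\pi^{I_t})\mid T_n]\le b_{t+1}$ for every $t\le L$, and therefore $(1-\chi)(b_t-b_{t+1})\le\chi D$. Summing over $t$ gives $(1-\chi)(b_1-b_{L+1})\le\chi LD$. By Definition 2.1, $b_1\ge\max_aU(a,x_{-n})$, which proves Clause 1.

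For Clause 2, let $y$ be uniform at types with a dominant action and equal to $x$ elsewhere, and let $J=2$. Then $y^\circ=x$. For each type without a dominant action, the bracket in (3) is at most $R(x)D$, so (3) holds. Apply Clause 1 of Lemma A.5. ∎

### A.5 Proof of Proposition 2.8

Define $\sigma^{(0)},\dots,\sigma^{(L)}$ as in Section A.1, and assume inductively that $\phi_n(\sigma^{(t-1)})(T_n)=a^*$. Take an on-path round-$t$ information set $I$ of $T_n$, with consistent pairs $X\times Y$. Let $\sigma'$ be $\sigma^{(t-1)}$ with its continuation from $I$ replaced by $\pi^I$, and let $\alpha=\phi_n(\sigma')(T_n)$. We show that $\alpha=a^*$.

Suppose that $Y$ omits some profile of reply sequences. Against opponents who send that profile, $I$ is never reached, so $\sigma'$ and $\sigma^{(t-1)}$ induce the same distribution of actions. By Definition 2.1, $\alpha=a^*$.

Otherwise, the opponents cannot affect whether $I$ is reached. Let $\bar\sigma_{-n}$ have each opponent $m$ draw a sequence from $\mu(r_m\mid I)$ and send it regardless of his messages. Against $\bar\sigma_{-n}$, the set $I$ keeps its probability, and the conditional distribution of $(\xi,r_{-n})$ is $Q_I$. Write $\bar x_{-n}$ for the image of $\bar\sigma_{-n}$ under $\phi$. By Definition 2.1,

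$$\mu(I\mid T_n)\big[C_I(\pi^I)-C_I(\sigma^{(t-1)})\big]=U(\alpha,\bar x_{-n})-U(a^*,\bar x_{-n})\le(1-\alpha(a^*))\,D,$$

$$\mu(I\mid T_n)\big[B_I(\pi^I)-B_I(\sigma^{(t-1)})\big]=U(\alpha,x_{-n})-U(a^*,x_{-n}).$$

Weight these by $\chi$ and $1-\chi$ and add. The sum is nonnegative because $\pi^I$ maximizes (1). By the hypothesis of the proposition, it is negative unless $\alpha=a^*$.

Thus, from every on-path round-$t$ information set of $T_n$, the plan $\pi^I$ yields $a^*$ for sure against $\sigma_{-n}$. Hence $\phi_n(\sigma^{(t)})(T_n)=a^*$, and the result follows at $t=L$. ∎
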